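# On the Multipliers in a Balinski-Tucker Tableau

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Balinski-Tucker tableau leads from a pair of optimal vertices to a strictly complementary pair. Extremal directions of the tableau are added one at a time, with multipliers $\delta_1\gg\delta_2\gg\cdots$, and every partial sum is optimal. For a given tableau the required gaps depend on the data and can be arbitrarily large. We ask whether a good choice of the tableau removes this dependence, and we show that it does. Every pair of optimal vertices has a Balinski-Tucker tableau in which each multiplier need only be at most *half* of the preceding one, so that only the first multiplier depends on the data. Given a strictly complementary pair, this tableau is found by solving at most $n$ linear feasibility problems, where $n$ is the number of variables. The ratio $2$ cannot be lowered to $1.06$. If the optimal face has a simple tangent cone at the vertex, then some tableau admits multipliers proportional, within a factor $2$, to the coordinates of any prescribed strictly complementary solution.

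**Key words:** Linear programming, degeneracy, Balinski-Tucker tableau, strict complementarity, partial pivoting.

## 1 Introduction

We study a linear program in standard form together with its dual,

$$(P)\quad \min\{c^Tx:\ Ax=b,\ x\ge 0\},\qquad\qquad (D)\quad \max\{b^Ty:\ s=c-A^Ty\ge 0\}.$$

Throughout, $A$ is a real $m\times n$ matrix of rank $m$, and the optimal sets $\mathcal F_P$ and $\mathcal F_D$ are nonempty. These sets have the following classical description.

**Lemma 1** *There is a partition $(I,J)$ of $\{1,\dots,n\}$ such that*

$$\mathcal F_P=\{x\ge0:\ Ax=b,\ x_J=0\},\qquad \mathcal F_D=\{y:\ s\ge 0,\ s_I=0\},$$

*and the relative interiors of these sets are given by $x_I>0$ and $s_J>0$, respectively.*

**Proof.** See Goldman and Tucker [5], and Lemmas 2 and 5 of [15]. □

Two points from these relative interiors form a *strictly complementary pair*. Balinski and Tucker [1] obtained such a pair from an optimal tableau with a staircase sign pattern. Zhang [15] proved the converse: a strictly complementary pair yields such a tableau in strongly polynomial time. Tijssen and Sierksma [13] used these tableaus to relate dimension and degeneracy. Related echelon forms occur in the theory of positive spanning sets [2].

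In [15] the staircase is expressed by a walk. One starts at the basic solution $x^*$ and takes extremal directions $r^{(1)},\dots,r^{(\tau)}$ from the tableau. For

$$1\gg\delta_1\gg\delta_2\gg\cdots\gg\delta_\tau>0$$

all points $x^*+\sum_{l\le t}\delta_lr^{(l)}$ are optimal, and the last one is in the relative interior of $\mathcal F_P$. The dual side is analogous. Our question is what the sign $\gg$ has to mean when the directions are taken as they stand in the tableau.

The only general estimate known to us depends on the data. If $\kappa$ bounds the ratios between the absolute values of nonzero entries in a row or column of $A_B^{-1}A$, then $\delta_l/\delta_{l+1}\ge1+\kappa$ suffices. One may take for $\kappa$ the circuit imbalance measure of $A$ (see [4]). This equals $1$ for totally unimodular matrices, but it can be exponential in the input length. The usual bounds for lexicographic perturbations also depend on the input length [10]. Bases of maximal volume have bounded entries [7], but this gives neither a staircase nor a lower bound on its leading entries.

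For a fixed tableau the dependence is real. Take $c=0$ and the single equation

$$x_1+x_2=x_3+Mx_4,\qquad M>0.$$

The basis $\{3\}$ gives a Balinski-Tucker tableau. However its columns are ordered, the multipliers of $x_1$ and $x_2$ must add up to more than $M$ times that of $x_4$.

We prove that the dependence disappears when the tableau is chosen well. For every real matrix and every pair of optimal vertices, some Balinski-Tucker tableau admits the ratio $2$, the value that the estimate above gives for totally unimodular matrices. The rule behind this is short: among the inequalities that are not redundant, always make tight the one with the largest slack. It is modelled on partial pivoting in Gaussian elimination, and the factor $2$ arises as in Wilkinson's growth bound [14]. It is known that a chain of faces gives a triangular matrix of slacks (see, e.g., [6]). Here the chain is chosen so that each diagonal entry is the largest in its column.

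Section 2 defines admissible multipliers and reduces the question to one about cones. Section 3 contains the algorithms and the main theorem. Section 4 examines when the multipliers can be of the same order, and gives the lower bound. Section 5 lists what remains open.

As to notation, $A_i$ is a column of $A$, and $A_S$ and $x_S$ are the restrictions to an index set $S$. We write $\sigma(x)=\{i:x_i>0\}$, and $e$ for the all-one vector. A basis is denoted by $B$ and its complement by $N$. A finite sequence is *lexicographically positive* if it is nonzero and its first nonzero term is positive.

## 2 Balinski-Tucker Tableaus and Their Multipliers

Let $B$ be an optimal basis, with basic solutions $x^*$ and $y^*$ and dual slack $s^*$. Order $N\cap I$ as $j_1,\dots,j_\tau$ and $B\cap J$ as $i_1,\dots,i_\nu$. The primal and dual *extremal directions* $r^{(l)}$ and $d^{(l)}$ are defined by

$$Ar^{(l)}=0,\quad r^{(l)}_{j_l}=1,\quad r^{(l)}_{N\setminus j_l}=0;\qquad\qquad A_{i_l}^Td^{(l)}=-1,\quad A_{B\setminus i_l}^Td^{(l)}=0.$$

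Up to sign, $r^{(l)}_B$ is a column and $A^Td^{(l)}$ is a row of $A_B^{-1}A$. With these orderings, the tableau is a *Balinski-Tucker tableau* if

- $(x_i^*,r_i^{(1)},\dots,r_i^{(\tau)})$ is lexicographically positive for $i\in I$ and zero for $i\in J$;
- $(s_i^*,-A_i^Td^{(1)},\dots,-A_i^Td^{(\nu)})$ is lexicographically positive for $i\in J$ and zero for $i\in I$.

We call positive numbers $\delta_1,\dots,\delta_\tau$ *admissible primal multipliers* if $x^*+\sum_{l\le t}\delta_lr^{(l)}$ lies in $\mathcal F_P$ for every $t$, and in its relative interior for $t=\tau$. *Admissible dual multipliers* $\epsilon_1,\dots,\epsilon_\nu$ are defined in the same way, using $y^*$, $d^{(l)}$ and $\mathcal F_D$. These are the conditions of Lemma 6 in [15].

One setting covers both sides. Let $E$ be a finite set, and let $W\subseteq\mathbb R^E$ be a subspace of dimension $p$ that contains a positive vector. A *frame* of $W$ is a list $(j_1,\dots,j_p)$ of indices such that $x\mapsto(x_{j_1},\dots,x_{j_p})$ is a bijection from $W$ onto $\mathbb R^p$. Its *columns* $r^{(1)},\dots,r^{(p)}\in W$ are the preimages of the unit vectors. The frame is a *staircase* if $(r_i^{(1)},\dots,r_i^{(p)})$ is lexicographically positive for every $i\in E$. A positive sequence $\delta$ is *admissible* for the frame if the partial sums

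$$S_t=\sum_{l\le t}\delta_lr^{(l)}$$

satisfy $S_t\ge0$ for all $t$, and $S_p>0$.

**Lemma 2** *If $\delta$ is admissible for a frame, then the frame is a staircase. Moreover, every positive sequence $\delta'$ with $\delta'_l/\delta_l$ nonincreasing in $l$ is admissible too.*

**Proof.** Since $S_p>0$, each sequence $(r_i^{(l)})_l$ has a first nonzero term, say at $l=t$. Then $\delta_tr_i^{(t)}=(S_t)_i\ge0$, so this term is positive. For the second claim put $\theta_l=\delta_l'/\delta_l$ and note that

$$\sum_{l\le t}\delta'_lr^{(l)}=\theta_tS_t+\sum_{l<t}(\theta_l-\theta_{l+1})S_l .$$

□

An admissible sequence is therefore a threshold for $\gg$: every sequence that decreases at least as fast will also do.

Now fix vertices $x^*$ of $\mathcal F_P$ and $y^*$ of $\mathcal F_D$. Put $I_0=I\setminus\sigma(x^*)$ and $J_0=J\setminus\sigma(s^*)$, and let

$$W_P=\{r_{I_0}:\ Ar=0,\ r_J=0\},\qquad W_D=\{-A_{J_0}^Td:\ A_I^Td=0\}.$$

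Let $(\bar x,\bar y)$ be strictly complementary, with dual slack $\bar s$. The choices $r=\bar x-x^*$ and $d=\bar y-y^*$ show that these spaces contain the positive vectors $\bar x_{I_0}$ and $\bar s_{J_0}$.

Since $x^*$ is a vertex, the columns of $A_{\sigma(x^*)}$ are independent. Since $y^*$ is a vertex, the columns outside $\sigma(s^*)$ have rank $m$. Hence an element of $W_P$ determines its $r$, and an element of $W_D$ determines its $d$. In this way the nonnegative vectors of $W_P$ and $W_D$ are identified with the tangent cones of the optimal faces at $x^*$ and $y^*$.

**Lemma 3** *Let $(j_1,\dots,j_\tau)$ and $(i_1,\dots,i_\nu)$ be staircases of $W_P$ and $W_D$. Then*

$$B=(I\setminus\{j_1,\dots,j_\tau\})\cup\{i_1,\dots,i_\nu\}\tag{1}$$

*gives a Balinski-Tucker tableau with basic solutions $x^*$ and $y^*$. Put*

$$\beta_P=\min_{i\in\sigma(x^*),\ l}\frac{x_i^*}{|r_i^{(l)}|},\qquad \beta_D=\min_{i\in\sigma(s^*),\ l}\frac{s_i^*}{|A_i^Td^{(l)}|},$$

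*where an empty minimum or a zero denominator gives $+\infty$. A sequence that is admissible for the first frame and has sum less than $\beta_P$ consists of admissible primal multipliers. The same holds on the dual side, with $\beta_D$.*

**Proof.** If $Ar=0$ and $r$ is supported in $B\cap I$, then $r_{I_0}$ vanishes on the frame, so $r=0$. Thus $A_{B\cap I}$ has independent columns. Their number is $|I|-\tau=\operatorname{rank}A_I$, so they span the columns of $A_I$. As $\nu=m-\operatorname{rank}A_I$, we get $|B|=m$.

If $A_B^Td=0$, then $A_I^Td=0$ and $-A_{J_0}^Td$ vanishes on the second frame, so $d=0$. Hence $B$ is a basis. It contains $\sigma(x^*)$ and avoids $\sigma(s^*)$, so its basic solutions are $x^*$ and $y^*$.

The vectors $r$ and $d$ determined by the columns of the two frames satisfy the equations that define $r^{(l)}$ and $d^{(l)}$. In particular $r^{(l)}_J=0$ and $A_I^Td^{(l)}=0$. Lexicographic positivity holds on $I_0$ and $J_0$ by assumption, and trivially on $\sigma(x^*)$ and $\sigma(s^*)$.

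Finally, admissibility for the frame takes care of the coordinates in $I_0$, and $\sum_l\delta_l<\beta_P$ keeps those in $\sigma(x^*)$ positive. Lemma 1 then gives the primal claim. The dual claim follows in the same way. □

## 3 The New Algorithms

The first algorithm constructs a frame from its last index to its first. It keeps a subspace $V$, a set $K$ of inequalities that imply all the others on $V$, and a vector $v$ that satisfies those in $K$ strictly. The inequality with the largest slack is either found to be redundant and discarded, or it is made tight.

**The Cone Algorithm (CA)**

- Input: A subspace $W\subseteq\mathbb R^E$ of dimension $p$, and $v\in W$ with $v>0$.
- Output: Indices $j_1,\dots,j_p$ and vectors $v^{(1)},\dots,v^{(p)}$.

**Step 0** Let $K:=E$, $V:=W$ and $k:=p$.

**Step 1** If $k=0$, stop. Otherwise choose $j\in K$ with $v_j$ largest.

**Step 2** Look for a vector $z$ with

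$$z\in V,\qquad z_j=-1,\qquad z_{K\setminus j}\ge0.\tag{2}$$

If there is none, let $K:=K\setminus j$ and go to Step 1.

**Step 3** Let $j_k:=j$ and $v^{(k)}:=v/v_j$. Then let

$$v:=v+v_jz,\qquad V:=\{x\in V:x_j=0\},\qquad K:=K\setminus j,\qquad k:=k-1,$$

and go to Step 1.

**Theorem 1** *The algorithm (CA) has the following properties.*

*1). It stops after at most $|E|$ problems (2), and $(j_1,\dots,j_p)$ is a frame.*

*2). The columns of this frame satisfy*

$$v^{(k)}=r^{(k)}+\sum_{l<k}\alpha_{lk}r^{(l)}\ge0\qquad\text{with }0\le\alpha_{lk}\le1.$$

*3). We have $\sum_l\delta_lr^{(l)}\ge0$ whenever*

$$\delta_l\ge\sum_{k>l}\delta_k\qquad(l=1,\dots,p).\tag{3}$$

*If all inequalities (3) are strict, then $\delta$ is admissible. In particular, every positive sequence with $\delta_{l+1}\le\delta_l/2$ is admissible, and the frame is a staircase.*

**Proof.** We claim that the following hold whenever Step 1 is entered:

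(a) $V=\{x\in W:x_{j_l}=0\text{ for }l>k\}$, and $\dim V=k$;

(b) if $x\in V$ and $x_K\ge0$, then $x\ge0$;

(c) $v\in V$ and $v_K>0$.

They are true at the start. If $k>0$ then $K\neq\emptyset$, since otherwise (b) would place a nonzero subspace inside the nonnegative orthant. So $j$ exists, and $v_j>0$.

Suppose (2) has no solution. Then every $x\in V$ with $x_{K\setminus j}\ge0$ has $x_j\ge0$. Hence (b) survives the removal of $j$, and so do (a) and (c).

Suppose (2) has a solution $z$. As $v_j>0$, the equation $x_j=0$ lowers the dimension of $V$ by exactly one, which gives (a). On the new subspace the inequality $x_j\ge0$ is automatic, which gives (b). The vector $v+v_jz$ lies in the old $V$, vanishes at $j$, and is at least $v$ on $K\setminus j$. This gives (c).

Each problem (2) removes an index from $K$. At termination $V=\{0\}$, so the coordinates $j_1,\dots,j_p$ determine an element of $W$. This proves 1).

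Consider the moment when $v^{(k)}$ is recorded. By (b) and (c) we have $v^{(k)}\ge0$. By (a) it vanishes at $j_l$ for $l>k$, and it equals $1$ at $j_k$. The indices $j_l$ with $l<k$ are chosen later, so at this moment they belong to $K$. The choice of $j$ in Step 1 therefore gives $0\le v^{(k)}_{j_l}\le1$. Expanding $v^{(k)}$ in the columns of the frame proves 2), with $\alpha_{lk}=v^{(k)}_{j_l}$.

Let $\delta$ satisfy (3). For $l=p,p-1,\dots,1$ define

$$\lambda_l=\delta_l-\sum_{k>l}\alpha_{lk}\lambda_k,$$

so that $\sum_l\delta_lr^{(l)}=\sum_k\lambda_kv^{(k)}$. If $0\le\lambda_k\le\delta_k$ for all $k>l$, then

$$0\le\delta_l-\sum_{k>l}\delta_k\le\lambda_l\le\delta_l .$$

By induction all $\lambda_l$ are nonnegative, and so is the sum. The truncated sequences $(\delta_1,\dots,\delta_t,0,\dots,0)$ also satisfy (3), so all partial sums are nonnegative.

If (3) is strict, then all $\lambda_l$ are positive. The vectors $v^{(k)}\ge0$ span $W$, and $W$ contains a positive vector. Hence each coordinate is positive in some $v^{(k)}$, and the full sum is positive. Thus $\delta$ is admissible. A positive sequence with $\delta_{l+1}\le\delta_l/2$ satisfies (3) strictly, and Lemma 2 shows that the frame is a staircase. □

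The second algorithm applies (CA) to the two optimal faces.

**The Tableau Algorithm (TA)**

- Input: A strictly complementary pair $(\bar x,\bar y)$ and, optionally, vertices $x^*$ of $\mathcal F_P$ and $y^*$ of $\mathcal F_D$.
- Output: A Balinski-Tucker tableau.

**Step 1** If no vertices are prescribed, compute $x^*$ and $y^*$ by Megiddo's strongly polynomial algorithm [9].

**Step 2** Run (CA) on $W_P$ with $v=\bar x_{I_0}$, obtaining $(j_1,\dots,j_\tau)$.

**Step 3** Run (CA) on $W_D$ with $v=\bar s_{J_0}$, obtaining $(i_1,\dots,i_\nu)$.

**Step 4** Return the tableau of the basis (1), with these orderings.

We arrive at our main result.

**Theorem 2** *Let $x^*$ and $y^*$ be any vertices of $\mathcal F_P$ and $\mathcal F_D$.*

*1). The algorithm (TA) returns a Balinski-Tucker tableau with basic solutions $x^*$ and $y^*$.*

*2). For this tableau, all positive multipliers with*

$$\delta_1\le\beta_P/2,\quad\delta_{l+1}\le\delta_l/2,\qquad\qquad\epsilon_1\le\beta_D/2,\quad\epsilon_{l+1}\le\epsilon_l/2$$

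*are admissible, where $\beta_P,\beta_D>0$ are as in Lemma 3.*

*3). The algorithm solves at most $n$ linear feasibility problems, each of dimensions $O(n)$ and with coefficients among $0$, $\pm1$ and $\pm A_{ij}$. For rational data and solutions of these problems of polynomial length, the remaining work is strongly polynomial.*

**Proof.** The multipliers in 2) have sums less than $\beta_P$ and $\beta_D$. So 1) and 2) follow from Theorem 1 and Lemma 3.

At most $|I_0|+|J_0|\le n$ problems (2) are solved. Written in terms of $r$ or $d$, they have the stated form; in particular they do not involve $v$. Apart from Megiddo's algorithm and Gaussian elimination, only $O(n^2)$ further operations are needed. Each $v$ arises from the initial one through at most $n$ linear maps $x\mapsto x+x_jz$. These maps have polynomial encoding length, and so does their product. □

**Remark 1** With a polynomial method for linear programming [11], (TA) runs in polynomial time on rational data. Theorem 1 of the preprint [8], which builds on a 2026 algorithm of OpenAI, states that linear programs can be solved in strongly polynomial time. With that method (TA) is strongly polynomial. No other statement here depends on [8].

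**Remark 2** The units of the variables are arbitrary. For any positive weights $w_j$, we may run (CA) after dividing each coordinate $j$ by $w_j$. For the resulting frame, the sequence $\delta_l=2^{-l}w_{j_l}$ is admissible in the original units.

Theorem 1 has two further consequences, in which no condition number appears.

**Corollary 1**

*1). For the frame produced by (CA) and every $i\in E$,*

$$\sum_{l=1}^p2^{p-l}r_i^{(l)}\ \ge\ \max_l|r_i^{(l)}|.$$

*2). Every finite set of vectors that spans $\mathbb R^p$ and lies in an open halfspace through the origin contains a basis $q_1,\dots,q_p$ such that the whole set lies in*

$$\operatorname{cone}(q_1,\ q_2-2q_1,\ \dots,\ q_p-2q_{p-1}).$$

**Proof.** The sequence $\delta_l=2^{p-l}$ satisfies each inequality (3) with slack $1$. It still satisfies (3) after one term is changed by $\pm1$. Hence $\sum_l2^{p-l}r^{(l)}\pm r^{(k)}\ge0$ for every $k$, which is 1).

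For 2), let the vectors be $a_i$, $i\in E$, and apply (CA) to $W=\{(a_i^Tu)_{i\in E}:u\in\mathbb R^p\}$. Then $a_i=\sum_lr_i^{(l)}a_{j_l}$. By Theorem 1 the numbers $\xi_{it}=\sum_{l\le t}2^{t-l}r_i^{(l)}$ are nonnegative. With $a_{j_{p+1}}:=0$ we have

$$a_i=\sum_{t=1}^p\xi_{it}\,(a_{j_t}-2a_{j_{t+1}}).$$

Take $q_k=a_{j_{p+1-k}}$. □

By part 1), the positivity of the final sum can be verified from approximate entries. It is enough to know each entry within $2^{-p-1}$ times the largest absolute value in its row.

## 4 Multipliers of the Same Order

Can the decrease be avoided altogether? It can if only the last point of the walk matters. The next lemma is a tableau form of a standard fact on regular triangulations (cf. [3]). It shows that the difficulty lies in the intermediate points.

**Lemma 4** *If $W$ contains a positive vector, then it has a staircase whose columns add up to a vector $x\ge e$.*

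**Proof.** Take any staircase, and let $E_l$ be the set of those $i$ for which the first nonzero term of $(r_i^{(k)})_k$ has $k=l$. It contains $j_l$. Start with $x=0$. For $l=p,\dots,1$ add $t_lr^{(l)}$ to $x$, where

$$t_l=\max_{i\in E_l}\ (1-x_i)/r_i^{(l)},$$

and let $j'_l$ attain the maximum. Later steps leave $x_{E_l}$ unchanged. So in the end $x\ge e$ and $x_{j_l'}=1$ for all $l$.

The matrix $(r^{(k)}_{j'_l})$ is triangular with positive diagonal. Hence $(j'_1,\dots,j'_p)$ is a frame, and its $l$-th column is a positive multiple of $r^{(l)}$ plus a combination of earlier columns. It is therefore a staircase, and its columns add up to $x$. □

For the whole walk, equal multipliers can fail in every tableau.

**Theorem 3** *There is a linear program with real data and a four-dimensional primal optimal face in which all admissible primal multipliers of all Balinski-Tucker tableaus satisfy*

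$$\max_l\delta_l>\tfrac65\min_l\delta_l .$$

*Consequently, the ratio $2$ between successive multipliers in Theorem 2 cannot be replaced by $1.06$.*

**Proof.** Let $\gamma=2\cos(\pi/32)$, so that $1.99<\gamma<2$. The variables are $f$, $g$ and $x_i$ for $i\in\mathbb Z/64$. Let $W$ be defined by

$$x_{i-1}-\gamma x_i+x_{i+1}=0.41\,(f+g)\qquad(i\in\mathbb Z/64).\tag{4}$$

The solutions are

$$x_i=\frac{0.41\,(f+g)}{2-\gamma}+\rho\cos\Big(\frac{i\pi}{32}-\psi\Big),\tag{5}$$

with $f,g,\rho,\psi$ arbitrary. Thus $W$ has dimension $4$ and contains a positive vector. Let $A$ consist of a maximal independent set of the equations (4), and let $b=0$ and $c=0$. The only optimal vertex is the origin, and $W_P=W$.

By (5), every set $\{i:x_i\le\lambda\}$ consists of cyclically consecutive indices. A nonzero nonnegative vector of $W$ has $f+g>0$, because the mean of the $x_i$ is a positive multiple of $f+g$. By (5) again, at most two of its $x_i$ vanish, and if two do, they are consecutive.

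Suppose a tableau has admissible multipliers with $\max_l\delta_l\le\frac65\min_l\delta_l$. As the optimal face is a cone, we may scale them to lie in $[1,\frac65]$. The column $r^{(1)}$ is nonzero and nonnegative, and it vanishes at $j_2,j_3,j_4$. Up to symmetry these three variables are therefore $x_0$, $x_1$ and $f$, in some order. Two cases remain for the variable $j_1$.

*Case 1: it is $g$.* Every partial sum has $f+g\le2.4$. Take the first partial sum in which one of $x_0,x_1$ is positive. By the symmetry $i\mapsto1-i$ we may assume that $x_0\ge1$ and $x_1=0$. Then (4) gives

$$x_2=0.41(f+g)-x_0\le0.984-1<0,$$

a contradiction.

*Case 2: it is $x_k$, with $k\ne0,1$.* The full sum has $f\ge1$, $g\ge0$ and $x_0,x_1,x_k\in[1,1.2]$. By (4),

$$x_2=0.41(f+g)+\gamma x_1-x_0>0.41+1.99-1.2=1.2,$$

and likewise $x_{-1}>1.2$. The set $\{i:x_i\le1.2\}$ is cyclically consecutive, so it equals $\{0,1\}$. But it contains $k$, a contradiction.

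The last assertion follows from $1.06^3<6/5$. □

There is a class of degenerate vertices where no decrease is needed beyond one factor $2$, provided the variables are measured in units of a strictly complementary solution. A pointed cone of dimension $p$ is *simple* if each extreme ray lies in exactly $p-1$ facets. Such a cone may have arbitrarily many facets. The proof uses an extremal choice in the spirit of Shannon's argument for simplicial cells [12].

**Theorem 4** *Let $w\in W$ be positive, and suppose that $C=\{x\in W:x\ge0\}$ is simple. Then there are a staircase and an index $t$ such that the sequence*

$$\delta_l=2w_{j_l}\quad(l\le t),\qquad\qquad\delta_l=w_{j_l}\quad(l>t)$$

*is admissible.*

**Proof.** Rescale the coordinates so that $w=e$. Let $F\subseteq E$ contain one index for each facet, so that $C=\{x\in W:x_F\ge0\}$. Choose a linear function $\phi$ with positive coefficients that vanishes on no column of any frame. Let

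$$\mu=\max\{\phi(x):\ x\in C,\ x_L\le e\text{ for some frame }L\subseteq F\}.$$

This is a maximum over finitely many polytopes, and $\mu\ge\phi(e)>0$. Let $\hat x$ be an optimal vertex of one of them, and put $Y=\{i\in F:\hat x_i=0\}$.

Since $\hat x\ne0$ and $C$ is simple, the coordinates in $Y$ are linearly independent on $W$. Since $\hat x$ is a vertex, they extend to a frame $L=X\cup Y\subseteq F$ with $\hat x_X=e$. Write $r^j$ for the column belonging to $j\in L$, and $\phi_j=\phi(r^j)$. Then $\hat x=\sum_{j\in X}r^j$, and $\hat x_i>0$ for $i\in F\setminus L$.

Small moves from $\hat x$ along $-r^j$ $(j\in X)$ or along $r^j$ $(j\in Y)$ stay in $C$ and preserve $x_L\le e$. Hence $\phi_j>0$ on $X$ and $\phi_j<0$ on $Y$. As $e=\sum_{j\in L}r^j$, we obtain

$$\sum_{j\in X}\phi_j=\mu,\qquad\sum_{j\in Y}|\phi_j|=\mu-\phi(e)<\mu.\tag{6}$$

If $j\in X$, $i\in F\setminus L$ and $r^j_i\neq0$, then $(L\setminus j)\cup i$ is a frame. For such $i$ and $j$, the definition of $\mu$ gives

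$$x\in C,\quad x_{L\setminus j}\le e,\quad x_i=0\qquad\Longrightarrow\qquad\phi(x)\le\mu.\tag{7}$$

Let $j\in X$. If $r^j\notin C$, the ray $\hat x+\eta r^j$ leaves $C$ at some $\eta>0$, through a facet $i\in F\setminus L$ with $r_i^j<0$. This contradicts (7), so $r^j\in C$. It lies in the $p-1$ independent facets $L\setminus j$, and so spans an extreme ray. Since $C$ is simple, $r_i^j>0$ for all $i\in F\setminus L$.

Now let $Y'\subseteq Y$, and for $j\in X$ put

$$x^j=\hat x+\sum_{l\in Y'}r^l+\frac{\mu}{\phi_j}\,r^j .$$

By (6), $\phi(x^j)>\mu$. On the segment from $\hat x$ to $x^j$, the coordinates in $L\setminus j$ stay in $[0,1]$ and coordinate $j$ stays positive. If the segment left $C$, it would do so at a point other than $\hat x$, through a facet $i\in F\setminus L$. This again contradicts (7). Thus $x^j\in C$, and by (6) and convexity

$$\sum_{j\in X}\frac{\phi_j}{\mu}\,x^j=2\sum_{j\in X}r^j+\sum_{l\in Y'}r^l\ \in\ C.$$

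Order $X$ first, with multipliers $2$, and then $Y$, with multipliers $1$. All partial sums lie in $C$, and the full sum is $e+\hat x>0$. By Lemma 2 the frame is a staircase. □

**Remark 3** Suppose the tangent cone of $\mathcal F_P$ at $x^*$ is simple, and let $\bar x$ be any point of the relative interior of $\mathcal F_P$. Apply Theorem 4 with $w=\bar x_{I_0}$, and then Lemma 3. For all small $\eta>0$, the resulting tableau has admissible multipliers $\delta_l\in\{\eta\bar x_{j_l},\,2\eta\bar x_{j_l}\}$. The dual statement is the same. This is an existence result; we give no polynomial algorithm for it.

## 5 Conclusions

The separation of magnitudes in the construction of Balinski and Tucker can be made independent of the data. Every pair of optimal vertices has a tableau for which successive halving suffices, and a largest-slack rule with at most $n$ redundancy tests finds it. Some separation is unavoidable.

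Three points are left open. We have placed the best universal ratio only between $1.06$ and $2$. The total spread $\delta_1/\delta_\tau$ that we guarantee is $2^{\tau-1}$, and we do not know whether a polynomial or even a bounded spread is always possible. Finally, unlike the algorithm of [15], ours calls a linear programming solver, and we do not know whether purification steps alone would suffice.
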